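# Regret in Treatment Choice when Risk Increases with Covariates: The Best Linear and Logit Prediction-Threshold Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dominitz and Manski (2025) report computations in which misspecified prediction models yield small limit maximum regret (MR) when the event probability increases with the covariate. We study how small limit MR can be made by joint choice of $K$ regressors and decision thresholds. We suppose that $x$ is uniform on a cube of fixed dimension $d$, that welfare is $x$-invariant, and that $P(y=1|x)$ weakly increases in each coordinate. For linear models estimated by least squares, the smallest MR has order $K^{-1/d}$, the order attained by cell means. For logit models estimated by maximum likelihood, it is polynomially smaller in every dimension. Its order is $K^{-3/2}$ if $d=1$ and $K^{-1/(d-1)}$ if $d\ge4$. It is $K^{-1/2}$ up to a logarithmic factor if $d=3$, and between $K^{-1}$ and $K^{-4/5}$ if $d=2$. The same bounds hold for the best of all treatment rules that use $K$ moments of the data. Our logit regressors are artificial, but the upper bounds are also attained by plugging in any increasing function that matches $K$ suitably chosen moments.

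## 1. Introduction

A plug-in treatment rule has three parts: a prediction model, an estimator, and thresholds that turn predictions into treatments. Statistical decision theory evaluates the three together. Dominitz and Manski (2025), henceforth DM, call their joint choice the *prediction-threshold* problem and measure performance by maximum regret.

DM find that misspecified models have large limit MR when event probabilities are unrestricted. The picture improves when the probability is known to increase with the covariate. With four covariate values and symmetric welfare, they compute limit MR of 0.08 for a linear model and 0.05 for a logit model, each with two parameters. They observe that the two models behave similarly under monotonicity. They leave open what can be achieved when the model is chosen along with the thresholds.

We study this question for the monotone state space, with $d$ uniformly distributed covariates and $x$-invariant welfare. The planner may choose any $K$ functions of the covariates as regressors, and any $x$-specific thresholds. Table 1 gives the findings. An entry with a single power of $K$ is both a lower and an upper bound, up to constants.

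**Table 1: Order of the Smallest Limit MR with $K$ Regressors**

| Rules | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| Linear model, least squares or any affine estimator | $K^{-1}$ | $K^{-1/2}$ | $K^{-1/3}$ | $K^{-1/d}$ |
| Logit model, maximum likelihood; also all rules using $K$ moments | $K^{-3/2}$ | $K^{-1}$ to $K^{-4/5}$ | $K^{-1/2}$ to $K^{-1/2}(\log K)^{3/2}$ | $K^{-1/(d-1)}$ |
| Linear index, any estimator | $0$ | $K^{-1}$ | $K^{-1/2}$ | $K^{-1/(d-1)}$ |

The first row limits what joint choice can do for linear prediction. Optimizing the regressors and thresholds improves by at most a constant factor on using cell means with the threshold that is optimal for correct predictions.

The second row shows that the loss comes from comparing a linear fit with thresholds. With suitable regressors, the $K$ least squares coefficients contain enough information for much better decisions. It suffices to plug in any increasing function that has those coefficients. A logit model estimated by maximum likelihood can achieve the same bounds.

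The third row is a benchmark. It shows that, for $d\ge4$, the best logit model estimated by maximum likelihood has the same order of MR as the best classifier estimated by maximizing welfare.

All findings concern limit regret and specially chosen regressors. DM's computations estimate the logit model by least squares, and the only lower bound we prove for that estimator is the one in the third row. We do not determine the exact order in the second row when $d$ is 2 or 3.

Section 2 states the problem, Section 3 derives Table 1, and Section 4 concludes. Supplemental Appendices B and C give the two longer constructions.

**Related Literature.** The closest work is DM, whose algebraic analysis of misspecified models assumes an unrestricted state space and whose analysis of monotone states is numerical. We know of no earlier lower bound for monotone states that covers all regressors and thresholds, and no earlier separation of the best linear and logit rules. Our upper bounds use tools from approximation theory, where the exponent $3/2$ is classical. Supplemental Appendix A credits these tools and discusses related work.

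## 2. Plug-In Prediction with a Monotone State Space

### 2.1. Welfare and Limit Regret

Let $x$ be uniform on $X=[0,1)^d$. This idealizes a fine version of DM's uniform grid. All integrals are with respect to this distribution $P$. A state is a function $p(x)=P(y=1|x)$. The state space $S$ contains all $p:X\to[0,1]$ that weakly increase in each coordinate.

As in DM, treatment A yields expected welfare $1-p(x)$. Treatment B yields known welfare $U\in(0,1)$. Write $\tau=1-U$ and $h=\frac12\min(\tau,1-\tau)$. Assigning B to the set $D\subset X$ has welfare gain and regret

$$W(D,p)=\int_D(p-\tau),\qquad R(D,p)=W(\{p>\tau\},p)-W(D,p).\tag{1}$$

Thus a treatment error at $x$ costs $|p(x)-\tau|$. In the limit setting, estimates equal their population values, so a rule is a map $p\mapsto D(p)$. Its MR is $\sup_{p\in S}R(D(p),p)$.

Throughout, $K\ge2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $U$.

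### 2.2. Four Classes of Rules

The planner chooses ex ante a vector $f(x)$ of at most $K$ bounded, measurable, linearly independent regressors, and measurable thresholds $t_x$.

An *index rule* has $D(p)=\{x:f(x)'b(p)>t_x\}$, where the limit estimate $b(p)$ is any function of $p$. This class includes logit models with any estimator, and binary linear classifiers.

A *linear rule* is an index rule in which $b(p)$ is affine in $p$. Examples are ordinary and weighted least squares, ridge regression, linear interpolation at $K$ covariate values, and the marginal probability.

A *logit rule* assigns B when $\Lambda(f(x)'b(p))>t_x$, where $\Lambda(z)=e^z/(1+e^z)$ and $b(p)$ maximizes the population log-likelihood. Up to an additive constant, this is

$$\ell_p(b)=\int\big[(p-\tfrac12)f'b-\psi(f'b)\big],\qquad \psi(z)=\log\cosh(z/2).\tag{2}$$

Any treatment may be assigned in a state where no maximizer exists. This convention plays no role below.

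A *moment rule* lets $D(p)$ be any function of $E[yf(x)]=\int pf$. Equivalently, it is any function of the least squares coefficients.

Let $V_{\rm ind}(K)$, $V_{\rm lin}(K)$, $V_{\rm logit}(K)$ and $V_{\rm mom}(K)$ be the infima of MR over these classes, including the choice of $f$.

### 2.3. Upper Sets and Grids

An *upper set* is a set $H\subset X$ whose indicator lies in $S$. The optimal treatment set $\{p>\tau\}$ is an upper set.

The $M$-grid partitions $X$ into half-open cubes $Q_i$ of side $1/M$, indexed by $i\in\{0,\dots,M-1\}^d$. A *layer* is the set of cells with a given value of $i_1+\dots+i_d$. A cell is *cut* by $H$ if it meets both $H$ and its complement. We use four facts.

(G1) There are at most $dM$ layers, so some layer has at least $M^{d-1}/d$ cells. If $x\le x'$, then $x'$ lies in the same cell as $x$ or in a higher layer. Hence monotonicity places no restriction across the cells of one layer.

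(G2) The index of one cut cell cannot exceed that of another in every coordinate, because the larger cell would then lie inside $H$. So each line of cells in direction $(1,\dots,1)$ has at most one cut cell, and $H$ cuts at most $dM^{d-1}$ cells.

(G3) For $d\ge2$, there are at most $16^{M^{d-1}}$ possible sets of cut cells. Indeed, the cells inside $H$ form an upper set of indices, as do the cells meeting $H$. An upper set of indices is determined by $M^{d-2}$ planar slices, each having at most $\binom{2M}{M}\le4^M$ possibilities.

(G4) Group the cells into $M^{d-1}$ columns parallel to the last axis, and let $j(x)$ be the column of $x$. For $\theta\in[0,1]^{M^{d-1}}$, put $D_\theta=\{x:x_d>\theta_{j(x)}\}$. Then $W(D_\theta,p)$ is concave in $\theta$, being a sum of integrals from $\theta_j$ to 1 of weakly increasing functions. Every upper set that is a union of cells equals some $D_\theta$ up to a null set. By (G2), one such set, the union of the cells inside $\{p>\tau\}$, has regret at most $d/M$.

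## 3. Limit Regret with $K$ Regressors

### 3.1. Using a Linear Predictor with Any Thresholds

We show that, for every $d$,

$$cK^{-1/d}\le V_{\rm lin}(K)\le CK^{-1/d}.\tag{3}$$

For the upper bound, predict by cell means on the grid with $M=\lfloor K^{1/d}\rfloor$ and use threshold $\tau$. Errors occur only in cells cut by $\{p>\tau\}$, so MR is at most $d/M$.

For the lower bound, fix a linear rule with MR equal to $r$. The idea is that a linear rule which responds well to a step in risk, at every baseline level, must nearly reproduce that step. A space of dimension $K$ cannot reproduce all steps.

*Step 1: Reproducing upper sets.* For an upper set $H$ and $s\in[-1,2]$, the function $p=\tau+h(1_H-s)$ lies in $S$. Since $b(p)$ is affine, the rule assigns B at $x$ exactly when

$$a_x+L_x(1_H)-sL_x(1)>0.$$

Here $a_x$ is a number and $L_x(v)=f(x)'T(v)$, for a linear map $T$ into a space of dimension at most $K$.

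Let $G=\{x:L_x(1)>0\}$. Take $H$ empty, and consider $s=-1$ and $s=1$. Treatment B is optimal in the first state and A in the second. At $x\notin G$, the rule assigns B in the second state whenever it does so in the first. It therefore errs in one of them, at cost $h$. Hence

$$P(X\setminus G)\le2r/h.\tag{4}$$

For $x\in G$, define

$$e_H(x)=\frac{a_x+L_x(1_H)}{L_x(1)}-1_H(x).$$

The rule assigns B exactly when $s<1_H(x)+e_H(x)$. Let $0<u\le1$. If $e_H(x)>u$, the rule errs at $x$ when $s=1_H(x)+u$. If $e_H(x)<-u$, it errs when $s=1_H(x)-u$. Either error costs $hu$. Summing regret over the four states $s\in\{\pm u,1\pm u\}$ gives $P(G\cap\{|e_H|>u\})\le4r/(hu)$. Therefore

$$\int_G\min(1,e_H^2)=\int_0^1 2u\,P(G\cap\{|e_H|>u\})\,du\le 8r/h.\tag{5}$$

*Step 2: Reproducing all cells at once.* Take $M=\lceil(2K)^{1/d}\rceil$. For $x\in G$, define $\delta(x)\in\mathbb R^{M^d}$ by

$$\delta_i(x)=L_x(1_{Q_i})/L_x(1)-1_{Q_i}(x).$$

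Fix a layer $I$ and draw independent uniform signs $\sigma_i$, $i\in I$. Let $H^\pm$ be the union of all higher layers and the cells of $I$ with $\sigma_i=\pm1$. These are upper sets by (G1), and

$$Y:=e_{H^+}-e_{H^-}=\sum_{i\in I}\sigma_i\delta_i .$$

Since $\min(1,(a-b)^2)\le2\min(1,a^2)+2\min(1,b^2)$, inequality (5) gives $\int_G\min(1,Y^2)\le32r/h$.

At a fixed $x$, let $v=\sum_{i\in I}\delta_i(x)^2$. Then $E_\sigma Y^2=v$ and $E_\sigma Y^4\le3v^2$. By the Paley–Zygmund inequality, $Y^2\ge v/2$ with probability at least $1/12$. So $E_\sigma\min(1,Y^2)\ge\min(1,v)/24$. Integrate over $G$, sum over layers, and use the subadditivity of $\min(1,\cdot)$. This yields

$$\int_G\min(1,\|\delta\|_2^2)\le768\,dM\,r/h.\tag{6}$$

*Step 3: Counting dimensions.* As $x$ varies, the vectors $(L_x(1_{Q_i})/L_x(1))_i$ lie in one subspace of dimension at most $K$. Let $\Pi$ be the orthogonal projection onto it. The $i$th unit vector has squared distance $1-\Pi_{ii}\in[0,1]$ from this subspace. So the integrand in (6) is at least $1-\Pi_{ii}$ on $G\cap Q_i$. Since $\sum_i\Pi_{ii}\le K\le M^d/2$, inequalities (4) and (6) give

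$$\tfrac12-2r/h\le768\,dM\,r/h .$$

Thus $r\ge h/(1540\,dM)$, which proves (3).

### 3.2. Using Any Function of $K$ Moments

We next show that

$$\min\{V_{\rm mom}(K),V_{\rm logit}(K)\}\ \ge\ \begin{cases}cK^{-3/2}&\text{if }d=1,\\ cK^{-1/(d-1)}&\text{if }d\ge2.\end{cases}\tag{7}$$

Given $f$, we construct two states $p^\pm$ with equal moments and with values in $[h,1-h]$. In such states the integrand in (2) is at most $\log2-h|f'b|$. So the likelihood has a unique maximizer, which depends on $p$ only through $\int pf$. Moment rules and logit rules therefore treat $p^+$ and $p^-$ alike.

If $p^\pm=\tau\pm w$ on some set, the two regrets then sum to at least the integral of $|w|$ over that set. We identify functions that are constant on cells with vectors. Those satisfying $\int zf=0$ form a subspace $\mathcal N$ of codimension at most $K$.

*One covariate.* Let $M=2K$. The orthogonal projection onto $\mathcal N$ has trace at least $M/2$, so some diagonal entry, say the $i$th, is at least $\frac12$. Let $z\in\mathcal N$ be its $i$th column. Then $z_i\ge\frac12$, $\|z\|_2\le1$, and $\|z\|_1\le\sqrt M$.

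Define $q$ by $q_i=0$ and $q_{j+1}-q_j=|z_j|+|z_{j+1}|$. Both $q+z$ and $q-z$ are weakly increasing, and their entries are at most $2\|z\|_1$ in absolute value. Take

$$p^\pm=\tau+\frac{h}{2\sqrt M}(q\pm z).$$

On $Q_i$ these equal $\tau\pm w$ with $w\ge h/(4\sqrt M)$. Hence MR is at least $h/(8M^{3/2})$.

*Several covariates.* Let $M=\lceil(2dK)^{1/(d-1)}\rceil$, and take a layer with $n\ge M^{d-1}/d\ge2K$ cells. Consider the vectors in $\mathcal N$ that are supported on this layer and have entries in $[-1,1]$. They form a polytope, and any vertex $z$ has at least $n-K\ge n/2$ entries equal to $\pm1$.

Let $p^\pm$ equal $\tau\pm hz$ on the layer, $\tau+h$ above it, and $\tau-h$ below it. Then MR is at least $hn/(4M^d)\ge h/(4dM)$. This proves (7).

### 3.3. Using an Increasing Function that Matches $K$ Moments

A good decision does not require accurate predictions at each $x$. It suffices to know approximately the welfare of every upper set. For a vector $g$ of bounded regressors, define

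$$\varepsilon(g)=\sup\Big\{\Big|\int_H(p-p')\Big|:\ H\text{ an upper set},\ p,p'\in S,\ \int pg=\int p'g\Big\}.\tag{8}$$

Let the prediction $\hat p$ be any element of $S$ with the observed moments, and use threshold $\tau$. Both $D=\{\hat p>\tau\}$ and $H=\{p>\tau\}$ are upper sets, and $W(D,\hat p)\ge W(H,\hat p)$. Hence

$$R(D,p)\le[W(H,p)-W(H,\hat p)]+[W(D,\hat p)-W(D,p)]\le2\varepsilon(g).\tag{9}$$

Define $r_1(K)=K^{-3/2}$, $r_2(K)=K^{-4/5}$, $r_3(K)=K^{-1/2}(\log K)^{3/2}$, and $r_d(K)=K^{-1/(d-1)}$ for $d\ge4$. Supplemental Appendix B shows that there is a vector $g$ of at most $K$ step functions with

$$\varepsilon(g)\le Cr_d(K).\tag{10}$$

It follows that $V_{\rm mom}(K)\le Cr_d(K)$.

Neither $g$ nor $\hat p$ depends on $U$, so one prediction serves planners with different welfare values. Moreover, averaging an increasing function over grid cells preserves monotonicity. So $\hat p$ can be found by linear programming on a grid on which $g$ is constant.

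### 3.4. Using a Logit Model Estimated by Maximum Likelihood

Supplemental Appendix C shows that, for any vector $g$ of $k$ bounded regressors and any integer $N\ge1$,

$$V_{\rm logit}(k+N^{d-1}+2)\le2\varepsilon(g)+d/N.\tag{11}$$

This holds even if thresholds must be $x$-invariant and the likelihood must have a unique maximizer in every state.

For $K\ge6$, apply (10) with $\lfloor K/3\rfloor$ regressors. Take $N=\lfloor(K/3)^{1/(d-1)}\rfloor$ if $d\ge2$, and let $N\to\infty$ if $d=1$. Smaller $K$ is covered by the fact that regret is at most 1. We obtain

$$V_{\rm logit}(K)\le Cr_d(K).\tag{12}$$

By (3) and (12), $V_{\rm logit}(K)/V_{\rm lin}(K)$ tends to zero at a polynomial rate for every $d$.

The construction uses the fact that $\psi$ is quadratic near zero and nearly an absolute value far from zero. Giving very large regressor values to very small subpopulations therefore imposes approximate linear inequalities on the estimate. We choose these inequalities so that maximizing likelihood selects a set $D_\theta$ with nearly maximal estimated welfare.

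The resulting predictions are near $\frac12$ for most persons and should not be read as risk assessments. The construction serves to establish what the class of logit rules can achieve.

### 3.5. Using Any Estimator of a Linear Index

Finally, we show that

$$V_{\rm ind}(K)=0\ \text{ if }d=1,\qquad cK^{-1/(d-1)}\le V_{\rm ind}(K)\le CK^{-1/(d-1)}\ \text{ if }d\ge2.\tag{13}$$

For the upper bounds, use as regressors $x_d$ and the indicators of the $M^{d-1}\le K-1$ columns. Choose $\theta$ to maximize $W(D_\theta,p)$. Regret is zero if $d=1$, and is at most $d/M$ by (G4) otherwise.

For the lower bound, let $M=\lceil(64dK)^{1/(d-1)}\rceil$ and take a layer with $n\ge M^{d-1}/d\ge64K$ cells. Draw a uniform sign vector $\sigma$. Let $p$ equal $\tau+h\sigma$ on the layer, $\tau+h$ above it, and $\tau-h$ below it. Independently, draw one uniform point in each cell of the layer.

The treatments at these points are determined by $n$ half-spaces in the parameter space. Coded as signs, they take at most $(en/K)^K$ patterns $\zeta$. Conditional on the points, the maximal inequality for sub-Gaussian variables gives

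$$E_\sigma\max_\zeta\sigma'\zeta\le\sqrt{2nK\log(en/K)}\le n/2 .$$

The number of errors is $(n-\sigma'\zeta)/2$, so its mean is at least $n/4$. Mean regret is therefore at least $hn/(4M^d)\ge h/(4dM)$. This proves (13).

## 4. Conclusion

With monotone risk, uniform covariates and $x$-invariant welfare, joint choice of regressors and thresholds cannot improve the order of limit MR of linear plug-in prediction beyond that of cell means. Nonlinear use of the same number of moments can. We have found the best attainable order with one covariate and with four or more.

The exponent for two covariates and the logarithmic factor for three remain open. We also have not determined the sample size at which these gains appear. It is likely to be very large for our logit model. The increasing predictor of Section 3.3 is the natural candidate for finite-sample study.

## Supplemental Appendix A: Related Literature

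### A.1. Prediction and Treatment Choice

Cross and Manski (2002) study what a coarse regression reveals about a finer one. Section 3.2 is an identification argument of this kind, which must work for every choice of moments.

Elliott and Lieli (2013) emphasize that a model need only locate the threshold crossing correctly, and they estimate it by maximizing utility. Mbakop and Tabord-Meehan (2021) and Kitagawa, Sakaguchi, and Tetenov (2021) study estimation of monotone treatment rules using sieves. The benchmark in Section 3.5 combines the sieve idea with a standard counting argument from learning theory.

### A.2. Approximation from Linear Information

The rate $K^{-1/d}$ is familiar in $L_1$ approximation of monotone functions; see Kunsch (2019). Gao and Wellner (2007) give related entropy bounds. Such results do not imply (3), because an inaccurate prediction can yield the right treatment. Steps 1 and 2 of Section 3.1 supply the missing link. Step 3 is the standard fact that a matrix near the identity has large rank; see Alon (2009).

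Allocating measurements across dyadic scales is a standard method in the theory of widths (Kashin, 1977; Pinkus, 1985). For $d=1$, bound (10) is essentially the classical rate for uniform recovery of functions whose derivative has bounded variation, and we do not claim it as new. The matching bound (7) concerns regret, which may be small even when recovery is poor.

Dyadic decompositions also underlie quantile sketches (Gilbert et al., 2002). Megow, Stein, and Verschae (2026) adapt these sketches to show that designed linear measurements outperform power moments in a robust search problem. Krishnamurthy, Bajwa, and Willett (2013) study estimation of level sets from noisy projections.

The Hahn–Banach step in Section C.1 is Smolyak's lemma; see Bakhvalov (1971).

## Supplemental Appendix B: Choice of the Moments

We prove (10) using two published results. In both, $k\ge1$ is an integer and $C$ is an absolute constant.

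*Low $M^\ast$ estimate* (due to Milman and to Pajor and Tomczak-Jaegermann; see Vershynin, 2018, Theorem 9.4.2). Let $T\subset\mathbb R^n$ be bounded and contain 0. Let $w(T)=E\sup_{z\in T}\xi'z$, with $\xi$ standard normal. There is a subspace $\mathcal N$ of codimension at most $k$ such that $\|z\|_2\le Cw(T)/\sqrt k$ on $T\cap\mathcal N$.

*Kashin–Garnaev–Gluskin theorem* (Kashin, 1977; Garnaev and Gluskin, 1984). For $k\le n$, there is a subspace of $\mathbb R^n$ of codimension at most $k$ on which $\|z\|_2\le C\sqrt{\log(en/k)/k}\,\|z\|_1$.

### B.1. Decomposition by Scale

Let $M$ range over $2,4,8,\dots$. Each cell of the $M$-grid is one of $2^d$ children of a parent cell in the $(M/2)$-grid. For a function $v$, let $\Delta_Mv\in\mathbb R^{M^d}$ list the mean of $v$ on each cell minus its mean on the parent. If $\int v=0$, orthogonality of martingale differences gives

$$\int_Hv=\sum_M M^{-d}(\Delta_M1_H)'(\Delta_Mv).\tag{B1}$$

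Call a vector *simple* if its entries lie in $[-1,1]$ and it is supported on the children of the parent cells cut by one upper set. By (G2), it has at most $s=2dM^{d-1}$ nonzero entries. Let $T_M$ be the convex hull of the simple vectors. It is a symmetric polytope.

The vector $\Delta_M1_H$ is simple. Each $p\in S$ equals $\int_0^1 1_{\{p>u\}}\,du$, so $\Delta_Mp\in T_M$. Hence $\frac12\Delta_M(p-p')\in T_M$ for $p,p'\in S$.

Given a subspace $\mathcal N_M$ of codimension at most $k_M$, put

$$\rho_M=\sup\{M^{-d}|y'z|:\ y\in T_M,\ z\in T_M\cap\mathcal N_M\}.$$

The condition $\Delta_Mv\in\mathcal N_M$ says that $v$ is orthogonal to at most $k_M$ step functions. Let $g$ comprise the constant function and these step functions for all $M$. It has at most $1+\sum_Mk_M$ components, and (B1) gives

$$\varepsilon(g)\le2\sum_M\rho_M.\tag{B2}$$

### B.2. Bounds at One Scale

We always have $\rho_M\le s/M^d=2d/M$. If $k_M\ge M^d$, we can make $\rho_M=0$. We claim that, for any real $k=k_M>0$, each of the following bounds is attainable:

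$$\rho_M\le CM^{-1}\sqrt{\log(eM/k)/k}\qquad(d=1,\ k\le M),\tag{B3}$$

$$\rho_M\le CM^{(d-3)/2}k^{-1/2}\qquad(d\ge2),\tag{B4}$$

$$\rho_M\le CM^2k^{-2}\qquad(d=2).\tag{B5}$$

If $k<1$, then (B3) and (B4) follow from $\rho_M\le2d/M$. If $k\ge1$, rounding $k$ down changes only the constants.

*Proof of (B3).* For $d=1$, every element of $T_M$ has $\ell_1$ norm at most 2. Apply the Kashin–Garnaev–Gluskin theorem and the Cauchy–Schwarz inequality.

*Proof of (B4).* By (G3), $T_M$ has at most $\nu=16^{M^{d-1}}2^s$ vertices, each of norm at most $\sqrt s$. So $w(T_M)\le\sqrt{2s\log\nu}\le CM^{d-1}$. The low $M^\ast$ estimate gives $\rho_M\le M^{-d}\sqrt s\cdot CM^{d-1}/\sqrt k$.

*Proof of (B5).* The two initial bounds cover $k<4M$ and $k\ge M^2$. Otherwise put $m=M/2$ and $J=\lfloor k/(4M)\rfloor$, so that $1\le J\le m$. We pool cells so that the boundaries of two upper sets rarely pass through different members of one pool.

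Describe the parent cell $(i_1,i_2)$ by its diagonal $u=i_1-i_2$ and its position $a=i_1$. Label each child by three items: which of the four children it is, the value $u$, and

$$a+2\lfloor a/J\rfloor u\pmod J .$$

There are at most $4MJ\le k$ labels. Let the matrix $\Sigma$ sum a vector's entries within each label, and take $\mathcal N_M=\ker\Sigma$.

By (G2), an upper set cuts at most one parent on each diagonal. Denote its position by $a(u)$. Again by (G2), $0\le a(u')-a(u)\le u'-u$ whenever $u<u'$ and both positions are defined.

Consider two upper sets, with positions $a(u)$ and $\tilde a(u)$. Call $u$ a *collision* if $a(u)\ne\tilde a(u)$ and

$$a(u)-\tilde a(u)+2\delta u\equiv0\pmod J,\qquad\text{where }\delta=\lfloor a(u)/J\rfloor-\lfloor\tilde a(u)/J\rfloor .$$

A collision has $\delta\neq0$, since distinct positions in one block of length $J$ are not congruent. Also $|\delta|\le m/J$.

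Split the $2m-1$ diagonals into at most $3m/J$ windows of at most $J$ consecutive values. Within a window, each floor takes at most two consecutive values, so $\delta$ takes at most three.

Fix a window and a value $\delta\ne0$. Since $a-\tilde a$ is 1-Lipschitz, the function $a(u)-\tilde a(u)+2\delta u$ is strictly monotone. Its range lies in an interval of length less than $(2|\delta|+1)J$. It is therefore a multiple of $J$ at most $2|\delta|+1\le3m/J$ times. In total there are at most $27(m/J)^2$ collisions.

For simple vectors $y$ and $z$, the difference $(\Sigma y)'(\Sigma z)-y'z$ is a sum of products over distinct cells with equal labels. Each collision contributes at most four terms. Hence

$$|(\Sigma y)'(\Sigma z)-y'z|\le27(M/J)^2 .$$

By bilinearity this holds on all of $T_M$. Taking $\Sigma z=0$ gives $\rho_M\le27/J^2\le CM^2/k^2$.

### B.3. Allocation across Scales

Let $L\ge4$. Each allocation below has $\sum_Mk_M\le CL$.

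*Case $d=1$.* Take $k_M=\min(M,L^{3/2}M^{-1/2})$. Then $\rho_M=0$ for $M\le L$. By (B3),

$$\sum_M\rho_M\le CL^{-3/2}\sum_{M>L}(L/M)^{3/4}\sqrt{\log(eM/L)}\le CL^{-3/2}.$$

*Case $d=2$.* Put $M_0=L^{3/5}$ and $k_M=L\min(M/M_0,M_0/M)^{1/2}$. Use (B5) for $M\le M_0$ and (B4) for $M>M_0$. Then

$$\sum_M\rho_M\le C\sum_{M\le M_0}\frac{MM_0}{L^2}+C\sum_{M>M_0}L^{-1/2}(MM_0)^{-1/4}\le CL^{-4/5}.$$

*Case $d=3$.* Take $k_M=L/\log L$ for $M\le L^{1/2}$, and $k_M=0$ otherwise. By (B4), each of the $O(\log L)$ coarse scales contributes at most $C\sqrt{(\log L)/L}$. By $\rho_M\le 2d/M$, the remaining scales contribute at most $CL^{-1/2}$.

*Case $d\ge4$.* Put $M_0=L^{1/(d-1)}$. Take $k_M=L(M/M_0)^{1/2}$ for $M\le M_0$, and $k_M=0$ otherwise. Since $(d-3)/2>1/4$, the bounds (B4) increase geometrically in $M$ up to $M_0$. So

$$\sum_M\rho_M\le CM_0^{(d-3)/2}L^{-1/2}+C/M_0\le CL^{-1/(d-1)}.$$

For large $K$, take $L$ to be a small constant times $K$. Then (B2) gives (10). For bounded $K$, (10) follows from $\varepsilon(g)\le1$.

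## Supplemental Appendix C: Construction of the Logit Regressors

We prove (11). Fix $g$ and $N$, and write $\varepsilon=\varepsilon(g)$ and $\mu(p)=\int(p-\tau)g$. Constants in this appendix may depend on $g$ and $N$.

We use the compactness of $S$ in $L_1$. It is totally bounded, because (G2), applied to each set $\{p>u\}$, shows that $p$ is within $d/M$ in $L_1$ of its cell means on the $M$-grid. It is closed, because the pointwise upper limit of increasing functions is increasing.

### C.1. A Linear Program that Chooses Treatments

The set $S-S$ is convex and symmetric, so its gauge $\|\cdot\|_S$ is a seminorm on its span. Fix an upper set $H$. By (8), $|\int_Hv|\le\varepsilon\|v\|_S$ whenever $\int vg=0$.

Extend this restricted functional to the whole span, with the same bound, by the Hahn–Banach theorem. The difference between $\int_Hv$ and the extension vanishes when $\int vg=0$. It therefore equals $w_H'\int vg$ for some $w_H\in\mathbb R^k$. Since $p-\tau\in S-S$,

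$$|W(H,p)-w_H'\mu(p)|\le\varepsilon\quad\text{for all }p\in S.\tag{C1}$$

Let $H$ range over the upper sets that are unions of cells of the $N$-grid. Write $H=D_{\theta_H}$ up to a null set. Let $Z$ be the convex hull of the finitely many points $(w_H,\theta_H)$, and denote a generic point by $\beta=(w,\theta)$.

By (C1) and the concavity in (G4), $w'\mu(p)\le W(D_\theta,p)+\varepsilon$ on $Z$. By (C1) and the last statement in (G4), the maximum of $w'\mu(p)$ on $Z$ is at least $W(\{p>\tau\},p)-d/N-\varepsilon$. Hence

$$(w,\theta)\text{ maximizes }w'\mu(p)\text{ on }Z\quad\Longrightarrow\quad R(D_\theta,p)\le2\varepsilon+d/N.\tag{C2}$$

### C.2. Objectives that a Logit Likelihood Can Approximate

Consider an objective with finitely many terms,

$$F_p(b)=b'\!\int(p-\tfrac12)q-\sum_i|a_i'b|-\tfrac12\sum_j(c_j'b)^2,\tag{C3}$$

where $q$ is a bounded vector function of $x$, and $a_i$ and $c_j$ are constant vectors. Suppose that $F_p(b)\to-\infty$ as $\|b\|\to\infty$, uniformly on $S$. Let $f_0$ be any bounded vector function of the same dimension, and let $0<\xi<1$.

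**Claim.** *There are bounded regressors $f$ and a constant $\kappa>0$ with two properties. First, $f=\kappa f_0$ outside a set of probability at most $\xi$. Second, in every state the likelihood (2) has a unique maximizer, and this point maximizes $F_p$ to within $\xi$.*

*Proof.* Choose a ball about the origin such that $F_p\le-1$ on its boundary and outside it, for all $p$. For small $\gamma>0$, divide the population into the following groups.

| Groups | Share of each | Regressors |
|---|---|---|
| One group | $\gamma$ | $\gamma q(x)$ |
| Two groups for each $a_i$ | $\gamma^3$ | $\pm a_i/\gamma$ |
| Two groups for each $c_j$ | $\gamma$ | $\pm\sqrt{2\gamma}\,c_j$ |
| One main group | the remainder | $\gamma^3f_0(x)$ |

To form the groups, partition $[0,1)$ into intervals with these lengths. Assign $x$ according to the fractional part of $\nu x_1$, where $\nu$ is a large integer.

As $\nu\to\infty$, each group's indicator converges weak-star in $L_\infty$ to its share. The convergence is uniform against compact subsets of $L_1$. For each group, the integrands in (2), with $p\in S$ and $b$ in the ball, form such a subset. So $\ell_p(b)$ converges uniformly to the share-weighted sum of the groups' log-likelihoods, each integrated over all of $X$.

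In this sum the linear terms of paired groups cancel. We have $\psi(z)=z^2/8+O(z^4)$ near zero and $\psi(z)=|z|/2+O(1)$ everywhere. Up to errors $O(\gamma^3)$, the four rows therefore contribute

$$\gamma^2b'\!\int(p-\tfrac12)q,\qquad-\gamma^2\sum_i|a_i'b|,\qquad-\tfrac12\gamma^2\sum_j(c_j'b)^2,\qquad0.$$

Choose $\gamma$ small and then $\nu$ large. Then the main group has share at least $1-\xi$, and $|\gamma^{-2}\ell_p-F_p|\le\xi/2$ on the ball for all $p$.

The concave function $\ell_p$ is zero at the origin and negative on the boundary of the ball. It follows that the regressors are linearly independent, so $\ell_p$ is strictly concave, and that its unique maximizer lies in the ball. The maximizers of $F_p$ also lie in the ball. The claim follows with $\kappa=\gamma^3$. ∎

### C.3. The Objective

Objective (C3) has no constant terms inside its absolute values, so it cannot directly confine $\beta$ to $Z$. We instead confine $\beta$ to $uZ$, where $u$ estimates a nonnegative moment. Define

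$$\bar p=\int p,\qquad\alpha(p)=\int(p-\tfrac12)\sum_{i=1}^d(4x_i-2).$$

For $p\in S$,

$$\int|p-\bar p|\le\alpha(p).\tag{C4}$$

To see this, let $x^{(i)}$ be $x$ with its $i$th coordinate independently redrawn. Jensen's inequality and the triangle inequality give $\int|p-\bar p|\le\sum_iE|p(x)-p(x^{(i)})|$. By monotonicity, the $i$th term equals

$$E\big[(p(x)-p(x^{(i)}))\operatorname{sign}(x_i-x^{(i)}_i)\big]=2E[p(x)(2x_i-1)].$$

Summing over $i$ proves (C4).

The bounded polytope $Z$ is an intersection of finitely many slabs $s_i^-\le a_i'\beta\le s_i^+$. Put

$$\Phi(u,\beta)=\sum_i\big(|a_i'\beta-s_i^-u|+|a_i'\beta-s_i^+u|\big).$$

For every real $u$, the minimizers of $\Phi(u,\cdot)$ are exactly the points of $uZ$. Because $Z$ is bounded, the $a_i$ span the space, so $\Phi(u,\beta)\ge c\|\beta\|-C|u|$.

Choose $\omega\ge\max_Z|w'\int g|$, and put

$$J_p(u,\beta)=w'\!\int(p-\tfrac12)g-\Big|\omega u-(\tfrac12-\tau)\,w'\!\int g\Big|.$$

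For $u\ge0$ and $\beta\in uZ$, the expression inside the absolute value is nonnegative. In that case,

$$J_p(u,\beta)=w'\mu(p)-\omega u.\tag{C5}$$

The parameter is $b=(u,v,\beta)$, which has dimension $k+N^{d-1}+2$. For integers $n$, define

$$F_{p,n}(b)=n^2\big[\alpha(p)u-\tfrac12u^2\big]+\big[(\bar p-\tfrac12)v-\tfrac12v^2\big]-n\Phi(u,\beta)+J_p(u,\beta).$$

This has the form (C3). For large $n$, it tends to $-\infty$ as $\|b\|\to\infty$, uniformly on $S$.

Fix $\eta>0$. Apply the claim with $\xi=1/n$ and with $f_0$ defined by

$$f_0(x)'b=ux_d-\theta_{j(x)}+\eta v,$$

where $j(x)$ is the column of $x$ in the $N$-grid. Use the $x$-invariant threshold $\Lambda(\kappa\eta(\tau-\frac12))$. Outside a set of probability at most $1/n$, this $n$th logit rule assigns B exactly when its estimate satisfies

$$ux_d-\theta_{j(x)}+\eta(v+\tfrac12-\tau)>0.\tag{C6}$$

### C.4. Maximum Regret

Let $p_n$ be any sequence of states. Let $(u_n,v_n,\beta_n)$ be the estimate of the $n$th model in state $p_n$. It maximizes $F_{p_n,n}$ to within $1/n$. Pass to a subsequence along which regret tends to its upper limit and $p_n\to p\in S$ in $L_1$. Write $\alpha=\alpha(p)$.

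The variable $v$ enters the objective separately, so $v_n\to\bar p-\frac12$. Comparing the estimate with the point $(\alpha(p_n),v_n,0)$ and dividing by $n$ gives, for large $n$,

$$n\,(u_n-\alpha(p_n))^2+\|\beta_n\|\le C(1+|u_n|).$$

Thus $u_n\to\alpha$ and $\beta_n$ is bounded. Pass to a further subsequence with $\beta_n\to\beta$.

For any $\beta^\circ\in Z$, comparison with $(u_n,v_n,u_n\beta^\circ)$ gives

$$n\big[\Phi(u_n,\beta_n)-\Phi(u_n,u_n\beta^\circ)\big]+J_{p_n}(u_n,u_n\beta^\circ)-J_{p_n}(u_n,\beta_n)\le1/n .$$

The bracket is nonnegative and the $J$ terms are bounded, so the bracket tends to zero. Hence $\beta$ minimizes $\Phi(\alpha,\cdot)$. That is, $\beta=\alpha\beta^\ast$ for some $\beta^\ast=(w^\ast,\theta^\ast)\in Z$.

Dropping the bracket and taking limits gives $J_p(\alpha,\alpha\beta^\ast)\ge J_p(\alpha,\alpha\beta^\circ)$ for all $\beta^\circ\in Z$. If $\alpha>0$, then (C5) shows that $\beta^\ast$ solves the linear program in (C2).

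The index in (C6) converges uniformly to

$$I(x)=\alpha\,(x_d-\theta^\ast_{j(x)})+\eta(\bar p-\tau).$$

If $\alpha=0$ and $\bar p=\tau$, then $p=\tau$ almost everywhere by (C4), and regret tends to zero. Otherwise $I\ne0$ almost everywhere. The treatment sets then converge in measure to $\{I>0\}$, and regret tends to $R(\{I>0\},p)$. There are three cases.

*(i) Suppose $\alpha=0$.* Then $p=\bar p$ almost everywhere, so $\{I>0\}$ has zero regret.

*(ii) Suppose $0<\alpha<\sqrt\eta$.* Where $D_{\theta^\ast}$ agrees with the rule that assigns B to everyone exactly when $\bar p>\tau$, the set $\{I>0\}$ agrees with both. Its regret is therefore at most the sum of their regrets. The latter rule errs only where $|p-\tau|\le|p-\bar p|$, so its regret is at most $\alpha$ by (C4). By (C2), the total is at most $2\varepsilon+d/N+\sqrt\eta$.

*(iii) Suppose $\alpha\ge\sqrt\eta$.* The set $\{I>0\}$ is obtained from $D_{\theta^\ast}$ by shifting each cutoff by at most $\eta/\alpha\le\sqrt\eta$. By (C2), its regret is at most $2\varepsilon+d/N+\sqrt\eta$.

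The states $p_n$ were arbitrary. So the upper limit of the MR of the $n$th logit rule is at most $2\varepsilon+d/N+\sqrt\eta$. Letting $\eta\to0$ proves (11).

## References

Alon, N. (2009), "Perturbed Identity Matrices Have High Rank: Proof and Applications," *Combinatorics, Probability and Computing*, 18, 3–15.

Bakhvalov, N. (1971), "On the Optimality of Linear Methods for Operator Approximation in Convex Classes of Functions," *USSR Computational Mathematics and Mathematical Physics*, 11, 244–249.

Cross, P. and C. Manski (2002), "Regressions, Short and Long," *Econometrica*, 70, 357–368.

Dominitz, J. and C. Manski (2025), "Regret in Treatment Choice when Welfare Varies with an Uncertain Event: The Prediction-Threshold Problem," arXiv preprint.

Elliott, G. and R. Lieli (2013), "Predicting Binary Outcomes," *Journal of Econometrics*, 174, 15–26.

Gao, F. and J. Wellner (2007), "Entropy Estimate for High-Dimensional Monotonic Functions," *Journal of Multivariate Analysis*, 98, 1751–1764.

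Garnaev, A. and E. Gluskin (1984), "On Widths of the Euclidean Ball," *Soviet Mathematics Doklady*, 30, 200–204.

Gilbert, A., Y. Kotidis, S. Muthukrishnan, and M. Strauss (2002), "How to Summarize the Universe: Dynamic Maintenance of Quantiles," *Proceedings of VLDB*.

Kashin, B. (1977), "Diameters of Some Finite-Dimensional Sets and Classes of Smooth Functions," *Mathematics of the USSR-Izvestiya*, 11, 317–333.

Kitagawa, T., S. Sakaguchi, and A. Tetenov (2021), "Constrained Classification and Policy Learning," arXiv:2106.12886.

Krishnamurthy, K., W. Bajwa, and R. Willett (2013), "Level Set Estimation from Projection Measurements: Performance Guarantees and Fast Computation," *SIAM Journal on Imaging Sciences*, 6; arXiv:1209.3990.

Kunsch, R. (2019), "The Difficulty of Monte Carlo Approximation of Multivariate Monotone Functions," *Journal of Approximation Theory*, 241; arXiv:1803.00099.

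Mbakop, E. and M. Tabord-Meehan (2021), "Model Selection for Treatment Choice: Penalized Welfare Maximization," *Econometrica*, 89, 825–848.

Megow, N., C. Stein, and J. Verschae (2026), "Distributionally Robust Search: The Power of Information and the Limits of Moments," arXiv:2611.04559.

Pinkus, A. (1985), *n-Widths in Approximation Theory*, Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
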